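# Identifying Causal Mechanisms from Three Noise Regimes in the Presence of Selection Bias, Confounding and Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a causal model can be recovered from one observational distribution when selection bias, hidden confounding and feedback are all allowed. We consider heteroscedastic noise models with analytic mechanisms whose noise scales are step functions of the causes. The joint density of the noise terms and the probability of entering the sample are unknown analytic functions.

For a cause-effect pair whose noise is Gaussian plus any bounded confounder, we prove that three noise levels identify the direction, the mechanism, and the dependence of selection on the effect. Two levels do not suffice. For any number of variables, cycles included, and generic noise, we determine all observationally equivalent mechanisms as soon as there are three noise regimes. Under explicit conditions on the scales and the graph, this identifies every heteroscedastic equation and removes the selection bias given the remaining variables. Polynomial mechanisms can be estimated at rate $n^{-1/2+o(1)}$ without fitting the noise law or the selection rule.

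## 1. Introduction

Causal discovery from conditional independences can accommodate hidden confounders, selection bias and cycles, but it returns only an equivalence class of graphs (Spirtes et al., 1995; Strobl, 2019). Functional models single out one graph together with its mechanisms (Shimizu et al., 2006; Hoyer et al., 2009). They do so by assuming independent noise terms, which both confounding and selection destroy.

Xu et al. (2022) observed that heteroscedastic noise is itself a source of causal information. Their method, HECI, models the noise scale as a step function of the cause. The noise regimes can be separated along the cause, whereas they overlap along the effect. Their guarantee for heteroscedastic noise concerns two variables, a linear mechanism and vanishing noise, and it assumes that there is no confounder and no selection bias.

In this work, we show that the steps carry enough information to drop these restrictions. In place of independence we assume regularity: everything in the model except the noise scale is analytic.

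As an example, take their pair Age and Weight, and suppose that the spread of weight changes at two ages. Unobserved cohort effects may confound the pair, and taking part in the survey may depend on both variables. The observed density then has three analytic pieces. The participation probability cancels from their ratios, but the unknown noise law remains. To remove that as well, we use that two rescalings of the noise commute. The result is an equation that involves only the data and the mechanism. With two pieces there is only one rescaling, and no such equation.

We solve this equation for two variables and every bounded confounder (Theorem 1), and show that three levels are needed (Proposition 1). We then solve it for any number of variables, with feedback, under generic noise (Theorem 2). This gives identifiability conditions that are sufficient for cyclic models (Theorem 3) and exact for acyclic ones (Theorem 4). Minimizing the violation of the equation gives an estimator with a nearly parametric rate (Theorem 5).

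Sec. 2 defines the model and states the identifiability results. Sec. 3 presents the estimator, Sec. 4 discusses related work, and Sec. 5 concludes. The proofs are in the appendices.

## 2. Theory

We observe iid measurements of $X=(X_1,\dots,X_d)$ with $d\ge2$. There are no instruments, interventions or environment labels. Analytic means real analytic on the whole space.

### 2.1. Heteroscedastic Noise Models with Selection

We consider the structural equations

$$X_j := f_j(X_{-j})+s_j(X_{-j})\,N_j,\qquad j=1,\dots,d, \tag{1}$$

under four assumptions.

- **(A1)** Each $f_j$ is analytic, and the *residual map* $E(x)=x-f(x)$ is a diffeomorphism of $\mathbb R^d$.
- **(A2)** The vector $s$ has positive entries and takes $K<\infty$ values. The interiors $C_1,\dots,C_K$ of its level sets, called *regimes*, are non-empty and cover $\mathbb R^d$ up to a null set.
- **(A3)** The vector $N$ has a positive analytic density $q=e^{\ell}$. Its coordinates may be dependent.
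- **(A4)** A solution $x$ of Eq. (1) is recorded with probability $w(x)$, where $w:\mathbb R^d\to(0,1]$ is analytic.

The causal graph has an edge $i\to j$ if $f_j$ or $s_j$ depends on $x_i$, ignoring null sets. For an acyclic graph, $E$ is automatically a diffeomorphism.

Assumption (A3) holds for $N=U+\xi$, where $U$ is a hidden confounder with an arbitrary distribution and $\xi$ is independent non-degenerate Gaussian noise. Assumption (A4) holds for logistic and probit selection. It also holds when any non-trivial measurable selection rule is applied to a measurement of $X$ with Gaussian error.

We rescale $N$ so that $s=1$ on $C_1$. Let $R_k$ be the diagonal matrix of the values $1/s_j$ on $C_k$, and put $T_k=R_kE$. On $C_k$, the recorded data have density

$$p_k(x)=c\;w(x)\,|\det\nabla E(x)|\,\det R_k\;q(T_kx), \tag{2}$$

with one normalizing constant $c$. With feedback, a noise vector may admit several solutions or none. Eq. (2) is then the normalized intensity of all recorded solutions, and we take it as the observed distribution.

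We call $(f,s)$ the *mechanism*. Two models satisfying (A1)–(A4) are *equivalent* if they have the same observed distribution. Tildes mark the second model.

### 2.2. Switching Between Regimes

Each $p_k$ is analytic on all of $\mathbb R^d$. We define the *log-ratios* and the *switches* by

$$L_k=\log(p_k/p_1),\qquad \Phi_k=E^{-1}R_kE .$$

A unit with value $x$ under the scales of regime $k$ would have had value $\Phi_k(x)$ under those of regime 1.

**Lemma 1** *After relabelling, equivalent models have the same regimes up to null sets and the same functions $p_k$. In every model, for all $k,l$,*

$$L_k\circ\Phi_l-L_k\;=\;L_l\circ\Phi_k-L_l . \tag{3}$$

The proof is in Appendix A.1. From here on, we label the regimes of equivalent models alike and normalize both on $C_1$.

The data determine the $L_k$, and the switches depend only on the mechanism. Eq. (3) therefore tests a candidate mechanism without reference to $q$ or $w$. It is non-trivial only when $1,k,l$ are distinct.

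### 2.3. Two Variables

We start with the cause-effect setting of Xu et al. (2022).

**Theorem 1** *Consider the model $X:=N_X$, $Y:=f(X)+s(X)N_Y$ under (A1)–(A4), and suppose that*

*(1) $s$ takes at least three values;*

*(2) $(N_X,N_Y)=U+\xi$, where $U$ is any bounded random vector and $\xi$ is an independent non-degenerate Gaussian vector.*

*Then every equivalent acyclic model has the graph $X\to Y$, satisfies $\tilde f=f$ and $\tilde s=s$, and $\tilde w/w$ depends on $x$ only.*

The proof, in Appendix A.2, compares the two tails of Eq. (3) in $y$. A convexity argument covers the Gaussian case, in which the tails carry too little information.

The competing model need not satisfy condition (2). The function $f$ may be linear, non-linear or non-invertible, and the noise may be of any size. Since $f$ and $s$ are identified, so is every unit's counterfactual response to a change in $X$. Since $w$ is identified up to a factor in $x$, so is the law of $Y$ given $X$ *before selection*. That factor cannot be identified, as it can be moved between $w$ and the law of $N_X$.

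With two levels the theorem fails for a whole class of confounders.

**Proposition 1** *In the model of Theorem 1, let $f=0$, let $s$ take the two values $1$ and $1/2$, and let $w(x,y)=e^{-y^2}$. Let $\xi$ be standard Gaussian and let $U$ be any random vector in $[-\frac12,\frac12]^2$. For every $\rho\in(\sqrt2,2)$ there is an equivalent model $X\to Y$ with noise levels $1$ and $1/\rho$ and with $\tilde f>0$.*

The construction is in Appendix A.3.

### 2.4. Multivariate Causal Models

We now allow any dimension, feedback and unbounded confounders. In exchange, we exclude noise densities that satisfy certain exact functional equations.

**Definition 1** *A* test map *is a composition $RE\tilde E^{-1}\tilde R\tilde E$, where $E,\tilde E$ are any residual maps as in (A1) and $R,\tilde R$ are any positive diagonal matrices. The density $q=e^\ell$ is* free *if, for test maps $\varphi_i,\psi_i$, the identity*

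$$\textstyle\sum_{i=1}^3\ell\circ\varphi_i=\sum_{i=1}^3\ell\circ\psi_i$$

*holds only when $(\psi_1,\psi_2,\psi_3)$ is a permutation of $(\varphi_1,\varphi_2,\varphi_3)$.*

Freeness is a property of $q$ alone. Although it refers to an infinite-dimensional family of maps, a finite-dimensional perturbation enforces it.

**Lemma 2** *Let $q_0$ satisfy (A3), let $\gamma$ be a centered non-degenerate Gaussian density, and let $\Gamma=h\cdot\{0,\dots,108d^2+5\}^d$ with $h>0$. For Lebesgue-almost every $t\in(0,\infty)^\Gamma$, the density proportional to*

$$q_t=q_0+\textstyle\sum_{u\in\Gamma}t_u\,\gamma(\cdot-u) \tag{4}$$

*is free.*

For $N=U+\xi$, Eq. (4) amounts to moving an arbitrarily small part of the confounder's probability onto a finite grid.

The proof, in Appendix A.4, counts Taylor coefficients. Since $f_j$ does not depend on $x_j$, a test map has only $O(r^{d-1})$ free coefficients up to order $r$. An identity in $\ell$ imposes about $r^d/d!$ independent constraints.

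**Theorem 2** *Consider a model as in Eq. (1) under (A1)–(A4), and suppose that*

*(1) there are at least three regimes;*

*(2) the noise density is free.*

*Then a mechanism satisfying (A1)–(A2) belongs to an equivalent model if and only if it has the same regimes and the same switches $\Phi_k$.*

The proof is in Appendix A.5. The competing model may be cyclic, and its noise density need not be free. The number of regimes does not grow with $d$. It cannot be lowered to two, because by Lemma 2 the noise laws in Proposition 1 include free ones.

### 2.5. Identifiability

It remains to see when the switches determine the mechanism. For $m\in\mathbb N_0^d$ write $s^m=\prod_i s_i^{m_i}$. If $s_j=s^m$, then the product $\prod_iE_i^{m_i}$ responds to every switch exactly as $E_j$ does, so it can hide in the noise of $X_j$. We call such a relation a *resonance*.

Let $H$ be the set of variables with non-constant scale, and let $B$ be the remaining *background* variables. The scales are *non-resonant* if, for each $j\in H$, the only $m$ supported on $H$ with $s^m=s_j$ is the $j$-th unit vector. A resonance is a linear relation between logarithms of step heights, so almost all step heights are non-resonant.

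**Theorem 3** *In addition to the assumptions of Theorem 2, suppose that*

*(1) the scales are non-resonant;*

*(2) no edge points from $H$ into $B$;*

*(3) every directed cycle in $H$ has an edge $i\to j$ such that $s_j$ depends on $x_i$ or $f_j$ is not affine in $x_i$.*

*Then every equivalent model has $\tilde s=s$, and $\tilde f_j=f_j$ for all $j\in H$. The functions $\tilde f_j$ with $j\in B$, and the ratio $\tilde w/w$, depend on $x_B$ only.*

The proof is in Appendix A.6. Only the relations among the background variables, and the selection on them, remain undetermined. If $|B|\le1$, the whole graph is identified. If $B$ is empty, then $f$, $s$ and $q$ are identified, and so is $w$ up to a constant.

For example, consider the loop $X:=f_1(Y)+s_1(Y)N_1$, $Y:=f_2(X)+s_2(X)N_2$ with one threshold in each scale. It has four regimes and $B=\emptyset$, and conditions (1)–(3) hold for all step heights. Under free noise, the biased sample determines both mechanisms, the confounded noise law and the relative selection probabilities.

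For acyclic models we obtain an exact criterion. Let $\mathrm{nd}(j)$ be the set of variables other than $j$ and its descendants.

**Theorem 4** *Under the assumptions of Theorem 2, let the graph be acyclic. All equivalent acyclic models have $\tilde s=s$. They all have $\tilde f_j=f_j$ for every non-root $j$ if and only if no non-root $j$ satisfies $s_j=s^m$ with $m$ supported on $\mathrm{nd}(j)$, where $m=0$ is allowed.*

The proof is in Appendix A.7.

## 3. Algorithm

The identifiability results use analytic continuation, which in general is unstable. We now show that for polynomial mechanisms and Gaussian smoothing, it costs only a factor $n^{o(1)}$.

### 3.1. Binning

As in HECI, we fix a finite grid of bins and assume that the scales are constant on each. A candidate $\theta$ lists the coefficients of polynomials $f_j$ of bounded degree and the values of $1/s_j$ on the bins. Candidates range over a compact set $\Theta$ on which

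- (A1)–(A2) hold, and $s=1$ on the first bin;
- distinct values of any one $s_j$ differ by at least a fixed amount;
- $f_j=0$ whenever $s_j$ is constant, so that dependence among background variables is left to $q$.

In each bin $b$ we fix a compact box $Q_b$ with orthonormal tensor Legendre polynomials $P_{b,\nu}$. Given a sample $x^{(1)},\dots,x^{(n)}$, we set $m_n=\lceil\log n/\sqrt{\log\log n}\,\rceil$ and

$$\hat p_b=\sum_{|\nu|\le m_n}\Big(\frac1n\sum_{i:\,x^{(i)}\in Q_b}P_{b,\nu}(x^{(i)})\Big)P_{b,\nu}.$$

We evaluate this polynomial outside $Q_b$ as well. We merge two bins if their estimates differ by at most $n^{-1/4}$ on $[0,1]^d$. The resulting groups are the estimated regimes, and we keep one estimate $\hat p_k$ from each.

### 3.2. Scoring Models

With $\hat L_k=\log\max(\hat p_k,1/n)-\log\max(\hat p_1,1/n)$, we score a candidate by its violation of Eq. (3),

$$\mathit{Score}(\theta)=\max_{k,l}\ \sup_{[0,1]^d}\big|\hat L_k\circ\Phi_{\theta,l}-\hat L_k-\hat L_l\circ\Phi_{\theta,k}+\hat L_l\big| .$$

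The estimate $\hat\theta$ minimizes the score among candidates with the estimated regimes. It is arbitrary if there are none.

### 3.3. Rate of Convergence

A function is *entire of finite order* if it extends holomorphically to $\mathbb C^d$ with a bound $C\exp(C\|z\|^\kappa)$. Gaussian convolutions of probability measures and of bounded functions have this property with $\kappa=2$. This covers arbitrary confounders, and arbitrary selection rules applied to noisy measurements, as described in Sec. 2.1.

**Theorem 5** *Let the true mechanism be $\theta_0\in\Theta$, and suppose that*

*(1) it has at least three regimes and satisfies conditions (1)–(3) of Theorem 3;*

*(2) the noise density is proportional to $q_t$ in Eq. (4), and $q_0$ and $w$ are entire of finite order.*

*Then for almost every $t$, the regimes are recovered with probability tending to one, and $\|\hat\theta-\theta_0\|=O_P(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$.*

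The proof is in Appendix B. Discarding polynomial coefficients below $n^{-1/4}$ therefore recovers the graph consistently. The result is asymptotic. Its constants may be large, and we do not claim that the score can be minimized efficiently for large $d$.

## 4. Related Work

The step-function model, and the idea that its regimes reveal the causal direction, come from Xu et al. (2022). Later identifiability results for heteroscedastic noise cover non-linear mechanisms and DAGs (Immer et al., 2023; Strobl & Lasko, 2023; Yin et al., 2024; Xia et al., 2026). They assume independent noise, acyclicity and unbiased sampling.

Identification through heteroscedasticity has a long history for linear equations (Rigobon, 2003; Lewbel, 2012). Klein & Vella (2010) let confounding enter as we do, through dependent errors that are then scaled, in a linear triangular system. Rothenhäusler et al. (2015) identify linear cyclic models with confounders from three labelled environments. Kolesár & Plagborg-Møller (2024) show that a fully nonparametric version of the econometric approach leaves very large identified sets.

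Two recent results are closest to ours. Zou et al. (2026) identify linear and partially linear DAGs under hidden confounding, using at least as many auxiliary variables as primary ones. Montagna (2026) identifies non-linear DAGs from three labelled environments with rescaled independent Gaussian noise. Neither allows selection or feedback. Our assumptions are stronger in other respects, since the former needs only moment conditions and the latter permits non-separable mechanisms.

Selection bias is usually corrected through parametric assumptions (Heckman, 1979) or a known graph (Bareinboim et al., 2014). Zhang et al. (2016) and Qiu et al. (2026) study functional causal models under selection, with independent noise. We know of no earlier result that identifies non-linear mechanisms and the selection function from one distribution under confounding and feedback.

Several of our tools are borrowed. Treating a threshold as an experiment is the idea of regression discontinuity (Hahn et al., 2001), and Eckles et al. (2020) obtain the necessary regularity from exogenous noise. Maps between regimes appear in Torgovitsky (2015) and D'Haultfœuille & Février (2015). Eq. (3) is the cocycle relation for commuting maps (Katok & Spatzier, 1994). Our resonances are those of Poincaré–Dulac theory (Arnold, 1988), and the reversal of linear cycles is known from Lacerda et al. (2008). The coefficient count goes back to Hilbert's (1902) thirteenth problem, and finite-dimensional perturbations as a notion of genericity to Hunt et al. (1992). Polynomial extrapolation of analytic functions is analyzed by Demanet & Townsend (2019).

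## 5. Conclusion

We showed that steps in the noise scale can replace independent noise, unbiased sampling and acyclicity at once. Three regimes yield an equation that involves neither the noise law nor the selection rule. For generic noise, this equation captures everything the data say about the mechanism beyond its regimes.

The results require that confounders act through the scaled noise and that selection depends analytically on the observed variables. A discontinuous selection rule could imitate a step. The multivariate results also require free noise, which excludes exact product densities. Extending Theorem 1, which has no exceptional set, to many variables remains open, as does an empirical study of the estimator.

## A. Identifiability

We repeatedly use that a non-zero analytic function has a nowhere dense zero set.

### A.1. Regimes and Switches

**Proof of Lemma 1:** The functions $p_k$ of one model are distinct. Indeed, $\det R_k\,q(R_k\,\cdot)$ is the density of $R_k^{-1}N$, so $p_k=p_l$ implies that $R_k^{-1}N$ and $R_l^{-1}N$ have the same law. Comparing the medians of the absolute values of their coordinates gives $R_k=R_l$.

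Now take an equivalent model. If $C_k$ meets $\tilde C_l$, then $p_k=\tilde p_l$ on an open set and hence everywhere. Thus each regime of either model meets exactly one regime of the other, which proves the first claim.

With $g=\ell\circ E$, Eq. (2) gives

$$L_k=\ell\circ T_k-\ell\circ T_1+\log\det R_k=g\circ\Phi_k-g+\log\det R_k. \tag{5}$$

The left side of Eq. (3) is therefore $g\circ\Phi_k\Phi_l-g\circ\Phi_l-g\circ\Phi_k+g$. This is symmetric in $k$ and $l$ because the switches commute. □

### A.2. Two Variables

**Proof of Theorem 1:** The true regimes have the form $A\times\mathbb R$. An acyclic competitor without the edge $X\to Y$ has regimes of the form $\mathbb R\times A'$. A set that has both forms up to null sets is null or has a null complement. By Lemma 1, the competitor therefore has the graph $X\to Y$. We absorb the constant in its equation for $X$ into $\tilde N_X$.

Let $\rho_k$ and $\tilde\rho_k$ be the values of $1/s$ and $1/\tilde s$ on $C_k$. Both lists have distinct entries, and $\rho_1=\tilde\rho_1=1$. Fix an $x$ for which $\tilde q(x,\cdot)$ is integrable, as it is for almost every $x$. Put $e=y-f(x)$ and $\delta=\tilde f(x)-f(x)$. The switch $\tilde\Phi_k$ fixes $x$ and maps $e$ to $\tilde\rho_ke+(1-\tilde\rho_k)\delta$.

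Expanding the square in the Gaussian convolution gives

$$\ell(x,e)=-\tfrac a2e^2+\log\textstyle\int \exp(ev)\,d\nu_x(v),$$

where $a>0$ and $\nu_x$ is a finite positive measure with compact support. Let $b_-\le b_+$ be the extreme points of this support. The derivative of the last term is the mean of an exponential tilt of $\nu_x$, so it tends to $b_\pm$ as $e\to\pm\infty$. By Eq. (5),

$$\partial_eL_k=-a(\rho_k^2-1)e+(\rho_k-1)b_\pm+o(1).$$

*Case $b_-<b_+$.* Let $k\ne l$ be at least 2, and differentiate the competitor's Eq. (3) in $e$. As $e\to\pm\infty$, its left side equals

$$-a(\rho_k^2-1)(\tilde\rho_l^2-1)\,e+a(\rho_k^2-1)\tilde\rho_l(\tilde\rho_l-1)\,\delta+(\rho_k-1)(\tilde\rho_l-1)\,b_\pm+o(1).$$

The right side is the same with $k$ and $l$ exchanged. Comparing slopes shows that $(\rho_k^2-1)(\tilde\rho_l^2-1)$ is symmetric in $k,l$. Subtracting the constant terms of the two tails shows that $(\rho_k-1)(\tilde\rho_l-1)\neq0$ is symmetric. Hence so is their quotient $(\rho_k+1)(\tilde\rho_l+1)$.

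The pairs $(\rho_k,\tilde\rho_l)$ and $(\rho_l,\tilde\rho_k)$ thus have the same sum and the same product. Since $\rho_k\ne\rho_l$, we get $\tilde\rho_k=\rho_k$ and $\tilde\rho_l=\rho_l$. Equality of the constant terms now reads

$$a(\rho_k-1)(\rho_l-1)(\rho_l-\rho_k)\,\delta=0,$$

so $\delta=0$.

*Case $b_-=b_+$.* Here $\ell(x,\cdot)$ is quadratic, and hence so is $u\mapsto\tilde\ell(x,\tilde\rho_2u)-\tilde\ell(x,u)$. As $\tilde\rho_2\ne1$, the Taylor coefficients of $\tilde\ell(x,\cdot)$ beyond order two vanish. By integrability, $\tilde q(x,\cdot)$ is proportional to a Gaussian density.

Up to terms that do not depend on $k$, the function $\log p_k$ therefore equals both

$$\log\kappa_k-\tfrac12(\kappa_ke-\mu)^2\quad\text{and}\quad\log\tilde\kappa_k-\tfrac12\big(\tilde\kappa_k(e-\delta)-\tilde\mu\big)^2,$$

for some $\mu,\tilde\mu$ and positive $\kappa_k\propto\rho_k$, $\tilde\kappa_k\propto\tilde\rho_k$. Comparing the coefficients of $e^2$, $e$ and $1$ shows that the following three quantities do not depend on $k$:

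$$\tau=\tilde\kappa_k^2-\kappa_k^2,\qquad \tilde\kappa_k^2\delta+\tilde\kappa_k\tilde\mu-\kappa_k\mu,\qquad \log\frac{\tilde\kappa_k}{\kappa_k}-\tfrac12\tilde\kappa_k^2\delta^2-\tilde\kappa_k\tilde\mu\delta .$$

Adding $\delta$ times the second to the third shows that

$$F(\kappa)=\tfrac12\log(1+\tau/\kappa^2)+\tfrac12\delta^2\kappa^2-\mu\delta\kappa$$

takes the same value at the three distinct points $\kappa_1,\kappa_2,\kappa_3$.

If $\tau>0$, the first term has the increasing derivative $-\tau/(\kappa^3+\tau\kappa)$. Then $F$ is strictly convex, which is impossible. Exchanging the two models excludes $\tau<0$. Hence $\tau=0$ and $\tilde\rho_k=\rho_k$. Now $F$ is strictly convex unless $\delta=0$, so $\delta=0$.

In both cases $\tilde s=s$, and $\tilde f=f$ by continuity. By Eq. (5), the difference $\tilde\ell-\ell$ is invariant under $(x,e)\mapsto(x,\rho_2e)$. Iterating this map or its inverse shows that the difference equals its value at $(x,0)$. Then $\tilde p_1=p_1$ shows that $\tilde w/w$ depends on $x$ only. □

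### A.3. Two Levels Do Not Suffice

**Proof of Proposition 1:** We have $\ell(x,y)=\ell(x,0)-y^2/2+\Lambda(x,y)$, where $\Lambda(x,\cdot)$ is the cumulant generating function of a distribution on $[-\frac12,\frac12]$. Hence $|\partial_y\Lambda|\le\frac12$ and $0\le\partial_y^2\Lambda\le\frac14$. The only non-trivial log-ratio is

$$L(x,y)=\log2-\tfrac32y^2+\Lambda(x,2y)-\Lambda(x,y).$$

It satisfies $L(x,0)>\log\rho$, $\partial_y^2L\le-2$ and $|\partial_yL+3y|\le\frac32$. So the equation $L(x,y)=\log\rho$ has a unique positive root $y=\tilde f(x)$. This root is bounded in $x$. It is simple, and hence analytic by the implicit function theorem.

Put $G(x,v)=L(x,\tilde f(x)+v)-\log\rho$. Then $G(x,0)=0$ and $G=-\frac32v^2+O(|v|)$, uniformly in $x$. Define

$$\tilde\ell(x,u)=\ell(x,0)+\sum_{i\ge1}G(x,\rho^{-i}u)=\ell(x,0)-\frac{3u^2}{2(\rho^2-1)}+O(|u|).$$

On a complex neighborhood of any real point, all but finitely many terms are holomorphic and $O(\rho^{-i})$. Thus $\tilde\ell$ is analytic. Since $\int q(x,0)\,dx<\infty$, we can normalize $\exp\tilde\ell$ to a density $\tilde q$. Next define

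$$\tilde w(x,y)\;\propto\;\frac{w(x,y)\,q(x,y)}{\tilde q(x,y-\tilde f(x))}=\exp\Big(-\frac{3y^2}2+\frac{3y^2}{2(\rho^2-1)}+O(1+|y|)\Big).$$

This is bounded because $\rho^2>2$, so a constant factor makes it satisfy (A4).

By construction $\tilde p_1\propto p_1$. With $u=y-\tilde f(x)$, telescoping gives

$$\log(\tilde p_2/\tilde p_1)=\tilde\ell(x,\rho u)-\tilde\ell(x,u)+\log\rho=L(x,y).$$

The two observed densities are therefore proportional, and hence equal. □

### A.4. Free Densities

The *$r$-jet* of a function at a point is the list of its derivatives of order at most $r$. Fix $r=18d^2$, so that $\Gamma=h\cdot\{0,\dots,6r+5\}^d$. Let $V$ be the span of the functions $\gamma(\cdot-u)$ with $u\in\Gamma$. We need two facts.

*Interpolation.* Elements of $V$ realize arbitrary $r$-jets at any $m\le6$ distinct points.

To see this, let $\Sigma$ be the covariance of $\gamma$ and put $\zeta_j(z)=\exp(h(\Sigma^{-1}z)_j)$. The map $\zeta$ is a diffeomorphism onto the positive orthant, and $\gamma(z-u)\propto\gamma(z)\,\zeta(z)^{u/h}$. So $V$ contains $\gamma$ times every polynomial in $\zeta$ of degree at most $6r+5$. Single out one of the points. For each other point, choose an affine function of $\zeta$ that vanishes there but not at the chosen point. Multiply the $(r+1)$-th powers of these functions by a polynomial of degree at most $r$. The product has degree at most $6r+5$, an arbitrary jet at the chosen point, and zero jets at the others. Summing such products proves the claim.

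*Counting.* Let $\Omega\subset\mathbb R^a$ be open, and let $F:\Omega\times(0,\infty)^\Gamma\to\mathbb R^b$ be smooth, with $\partial_tF$ surjective everywhere and $b>a$. Then $F(\cdot,t)$ has no zero for almost every $t$.

Indeed, $F^{-1}(0)$ is a manifold of dimension $a+|\Gamma|-b<|\Gamma|$, so its projection onto $t$ is a null set.

**Proof of Lemma 2:** Suppose that $q_t$ does not give a free density. After cancelling equal maps, we have

$$\textstyle\sum_{i=1}^mc_i\,\log q_t\circ\varphi_i=0 \tag{6}$$

for $2\le m\le6$ distinct test maps and non-zero integers $|c_i|\le3$. There are finitely many choices of $m$ and $(c_i)$, so we fix one. As the maps are analytic and distinct, there is a point $x$ at which the values $z_i=\varphi_i(x)$ are distinct.

Let $M=\binom{r+d-1}{d-1}$. Each $f_j$ is a function of $d-1$ variables. The derivatives of orders $1$ to $r$ of a residual map at a point are therefore given by $d(M-1)$ numbers, subject to the open condition that the Jacobian is invertible. By the chain rule and the inverse function theorem, the derivatives of a test map at $x$ are smooth functions of three such lists and two diagonals. Including the value $z_i$, the $r$-jet of $\varphi_i$ at $x$ is described by

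$$3d(M-1)+2d+d=3dM$$

parameters. Let $\Omega$ be the open set of such parameters for $m$ maps with distinct $z_i$. Its dimension is $a\le18dM$.

The $r$-jet at $x$ of the left side of Eq. (6) is a smooth function $F$ of these parameters and $t$. Its number of components is

$$b=\binom{r+d}{d}=\frac{r+d}{d}\,M=(18d+1)M>a .$$

Varying $t$ changes $q_t$ by an element $v\in V$. The corresponding derivative of $F$ is the $r$-jet of $\sum_ic_i\,(v/q_t)\circ\varphi_i$. Choose $v$ with zero jets at $z_2,\dots,z_m$ and an arbitrary jet at $z_1$. Since $c_1\ne0$, $q_t>0$ and $\nabla\varphi_1$ is invertible, $\partial_tF$ is surjective.

By the counting fact, $F(\cdot,t)$ has a zero only for a null set of $t$. Eq. (6) would provide such a zero. □

### A.5. The Equivalence Class

**Proof of Theorem 2:** An equivalent model has the same regimes and log-ratios by Lemma 1. Given $l\ge2$, choose $k\notin\{1,l\}$. Inserting Eq. (5) for the true model into Eq. (3) for the competitor gives

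$$\ell\circ T_k\tilde\Phi_l+\ell\circ T_1\tilde\Phi_k+\ell\circ T_l\;=\;\ell\circ T_l\tilde\Phi_k+\ell\circ T_1\tilde\Phi_l+\ell\circ T_k .$$

All six maps are test maps. By freeness, $T_l$ equals one of the three on the right. It is not $T_k$, because $R_l\ne R_k$. It is not $T_l\tilde\Phi_k$, because $\tilde R_k\neq I$. Hence $T_l=T_1\tilde\Phi_l$, that is, $\tilde\Phi_l=\Phi_l$.

Conversely, suppose that the regimes and switches agree. Put $\tilde w=w$ and $\tilde N=\tilde E(E^{-1}(N))$, which satisfies (A3). Then

$$\tilde T_k^{-1}\tilde N=\Phi_k^{-1}E^{-1}N=T_k^{-1}N$$

for every $k$. Eq. (2) is $c\,w$ times the density of this random vector, so the two models are equivalent. □

### A.6. Models with Feedback

Let $\lambda$ be a positive function with value $\lambda_k$ on $C_k$. We say that an analytic function $\eta$ *scales like* $\lambda$ if $\eta\circ\Phi_k=\eta/\lambda_k$ for all $k$. In the coordinates $e=E(x)$, the switches are the diagonal maps $R_k$. Comparing Taylor coefficients at $e=0$ gives the following.

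**(S)** If $\eta$ scales like $\lambda$, then the Taylor series of $\eta\circ E^{-1}$ contains only monomials $e^m$ with $s^m=\lambda$.

The function $E_j$ scales like $s_j$. By Theorem 2, the function $\tilde E_j$ of an equivalent model scales like $\tilde s_j$.

**Proof of Theorem 3:** The Jacobian of $\tilde E\circ E^{-1}$ at $0$ is invertible. So there is a permutation $\pi$ such that the monomial $e_j$ occurs in $\tilde E_{\pi(j)}\circ E^{-1}$ for every $j$. By (S), $\tilde s_{\pi(j)}=s_j$.

Non-resonance also excludes $s^m=1$ for non-zero $m$ supported on $H$, since adding a unit vector to $m$ would give a resonance. By (S) and analyticity, there are thus analytic functions $u_j$ with

$$\tilde E_{\pi(j)}=u_j(E_B)\quad(j\in B),\qquad \tilde E_{\pi(j)}=u_j(E_B)\,E_j\quad(j\in H).$$

By condition (2), $E_B$ depends on $x_B$ only. Since $\partial_i\tilde E_i=1$ for all $i$, the first equation forces $\pi(B)=B$. It also shows that $\tilde f_j$ depends only on $x_B$ for $j\in B$.

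Now let $j\in H$ and $i=\pi(j)\in H$. Differentiating the second equation in $x_i$ gives

$$1=u_j(E_B)\,\partial_iE_j. \tag{7}$$

Suppose that $i\ne j$. By Eq. (7), $i\to j$ is an edge and $f_j$ is affine in $x_i$. Moreover, $s_j=\tilde s_i$ does not depend on $x_i$. A non-trivial cycle of $\pi$ in $H$ would give a directed cycle of such edges, contradicting condition (3). So $\pi(j)=j$, and Eq. (7) gives $u_j(E_B)=1$. This proves $\tilde s=s$ and $\tilde f_j=f_j$ for $j\in H$.

Finally, $\tilde R_k=R_k$ and Eq. (5) show that $\tilde g-g$ scales like the constant 1. By (S) it is a function of $x_B$. From $\tilde p_1=p_1$ we obtain

$$\tilde w/w\;\propto\;\exp(g-\tilde g)\,|\det\nabla E|\,/\,|\det\nabla\tilde E| .$$

Both Jacobians are block triangular with the same $H$-block, so the ratio of determinants depends on $x_B$ only. □

### A.7. Acyclic Models

We call a set *ancestral* if it contains the parents of its elements in the true graph.

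**Proof of Theorem 4:** In a topological order, $\nabla E$ is triangular with unit diagonal. Hence $\nabla\Phi_k=(\nabla E\circ\Phi_k)^{-1}R_k\nabla E$ has the same diagonal as $R_k$. The same holds for an acyclic competitor, whatever its order. As the switches agree, $\tilde s=s$.

Suppose that there is no resonance of the stated kind. We go through the variables in a topological order of the competitor, and show by induction that each initial segment is ancestral. Let $A$ be an ancestral initial segment and let $j$ be the next variable. If $j$ is a root, then $A\cup\{j\}$ is ancestral.

Otherwise, consider $\eta=f_j-\tilde f_j=\tilde E_j-E_j$, which scales like $s_j$. We have $A\subseteq\mathrm{nd}(j)$, so $\eta$ depends on $x_{\mathrm{nd}(j)}$ only. Since $\mathrm{nd}(j)$ is ancestral, $\eta\circ E^{-1}$ depends on $e_{\mathrm{nd}(j)}$ only. By (S), $\eta=0$. Thus $f_j=\tilde f_j$ and $s_j=\tilde s_j$, so all parents of $j$ lie in $A$. This completes the induction.

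Conversely, let $s_j=s^m$ for a non-root $j$, with $m$ supported on $\mathrm{nd}(j)$. We may assume $m\ne0$ by raising the exponent of a root, whose scale is 1. Replace $f_j$ by $f_j+\prod_iE_i^{m_i}$. Any new edges into $j$ come from $\mathrm{nd}(j)$, so the graph stays acyclic. The new residual still scales like $s_j$, so the switches are unchanged. By Theorem 2 this mechanism belongs to an equivalent model, and $\tilde f_j-f_j$ is not constant. □

## B. Rate of Convergence

**Proof of Theorem 5:** By Lemma 2 we may assume that the noise density is free. The constant $C$ may change from line to line.

*Step 1: extrapolation.* The map $E$ is polynomial and $\det\nabla E$ has constant sign. So each $p_k$ is entire of some finite order $\kappa$. Cauchy's estimate on a polydisc of radius $j^{1/\kappa}$ bounds its Taylor coefficients of degree $j\ge1$ by $C^jj^{-j/\kappa}$.

Let bin $b$ belong to regime $k$. The polynomial $P_{b,\nu}$ is orthogonal on $Q_b$ to all polynomials of degree below $|\nu|$. Hence the Legendre coefficients of $p_k$ satisfy $|a_\nu|\le C^{|\nu|}|\nu|^{-|\nu|/\kappa}$ for $\nu\neq0$. The three-term recurrence gives $|P_{b,\nu}|\le C^{|\nu|+1}$ on any fixed compact subset of $\mathbb C^d$. The Legendre series therefore converges locally uniformly on $\mathbb C^d$, and its sum is $p_k$.

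Each empirical coefficient is unbiased and has variance at most $\sup_{Q_b}p_k/n$. For every compact $W\subset\mathbb R^d$ we get

$$\mathbb E\sup_W|\hat p_b-p_k|\;\le\;C^{m_n}\big(n^{-1/2}+m_n^{-m_n/\kappa}\big)=n^{-1/2+o(1)} .$$

Distinct $p_k$ differ on $[0,1]^d$, so the bins are merged correctly with probability tending to one. Since $p_k>0$, we also have $\sup_W|\hat L_k-L_k|=O_P(n^{-1/2+\varepsilon})$.

*Step 2: the population score has a unique zero.* Let $\Theta_0$ be the set of candidates with the true regimes. Because distinct scale values are separated, $\Theta_0$ is compact, and candidates near $\theta_0$ have the same set $B$.

By the implicit function theorem and the injectivity of each $E_\theta$, the map $(\theta,x)\mapsto\Phi_{\theta,k}(x)$ on $\Theta_0\times[0,1]^d$ is, near each $\theta$, the restriction of a smooth map. In particular its range is compact.

Let $S(\theta)$ be the score computed from the true $L_k$. It is continuous, $S(\theta_0)=0$, and Step 1 gives

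$$\sup_{\Theta_0}|\mathit{Score}-S|=O_P(n^{-1/2+\varepsilon}). \tag{8}$$

If $S(\theta)=0$, then the switches of $\theta$ satisfy Eq. (3) everywhere by analyticity. The argument in Appendix A.5 shows that they are the true switches, so $\theta$ belongs to an equivalent model. Theorem 3 and the convention $f_j=0$ on $B$ give $\theta=\theta_0$.

*Step 3: the zero is non-degenerate for almost every $t$.* Consider a direction in parameter space at $\theta_0$. It consists of diagonal matrices $\dot R_k$ with $\dot R_1=0$, and a polynomial map $\dot E$ with $\partial_j\dot E_j=0$ and $\dot E_B=0$. The derivative $v_k$ of $\Phi_{\theta,k}$ in this direction is determined by

$$(\nabla E\circ\Phi_k)\,v_k=\dot R_kE+R_k\dot E-\dot E\circ\Phi_k. \tag{9}$$

The derivative of the expression inside $S$ is

$$D_{kl}=(\nabla L_k\circ\Phi_l)\cdot v_l-(\nabla L_l\circ\Phi_k)\cdot v_k .$$

We claim that for almost every $t$, in every direction and for all distinct $k,l\ge2$, the identity $D_{kl}\equiv0$ implies $v_l\equiv0$.

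If $v_l\not\equiv0$, choose $x$ such that $v_l(x)\ne0$ and the points $\Phi_kx$, $\Phi_lx$, $\Phi_k\Phi_lx$ are distinct. By Eqs. (5) and (9), the $(r-1)$-jet of $D_{kl}$ at $x$ is a smooth function $F$ of $t$ and of the following parameters: $x$, $\dot R_k$, $\dot R_l$, and the $(r-1)$-jets of $\dot E$ at $x$, $\Phi_kx$ and $\Phi_lx$. We restrict the parameters to the open set where the two conditions on $x$ hold.

With $M'=\binom{r+d-2}{d-1}$, there are at most $3d+3dM'\le6dM'$ parameters. The number of components of $F$ is $\frac{r+d-1}{d}M'>18dM'$.

By interpolation, varying $t$ perturbs $g$, up to an additive constant, by a function $\beta$ with an arbitrary $r$-jet at $\Phi_lx$ and zero $r$-jets at $\Phi_kx$ and $\Phi_k\Phi_lx$. The resulting derivative of $F$ is the $(r-1)$-jet of $-(\nabla\beta\circ\Phi_l)\cdot v_l$. This is the derivative of $\beta\circ\Phi_l$ along a vector field that does not vanish at $x$. In local coordinates that straighten this field it is a partial derivative, so its $(r-1)$-jet is arbitrary. Thus $\partial_tF$ is surjective, and the counting fact proves the claim.

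Now suppose that all $D_{kl}$ vanish on $[0,1]^d$, and hence everywhere. As $K\ge3$, all $v_k$ vanish. With $\eta=\dot E\circ E^{-1}$, Eq. (9) becomes

$$\eta(R_ke)=\dot R_ke+R_k\,\eta(e).$$

Comparing the coefficients of $e_j$ in the $j$-th component gives $\dot R_k=0$. So $\dot E_j$ scales like $s_j$. For $j\in H$, property (S) and non-resonance show that every monomial of $\eta_j$ contains $e_j$. Hence $\dot E_j$ vanishes on the hypersurface $x_j=f_j(x_{-j})$. As it does not depend on $x_j$, it vanishes everywhere. The direction is therefore zero.

*Step 4: conclusion.* By Step 3, the derivative at $\theta_0$ is injective on a finite-dimensional space. So $S(\theta)\ge c_0\|\theta-\theta_0\|$ near $\theta_0$ for some $c_0>0$. By Step 2 and compactness, this holds on all of $\Theta_0$ after decreasing $c_0$. Since $\hat\theta$ minimizes the score, Eq. (8) gives

$$c_0\|\hat\theta-\theta_0\|\le S(\hat\theta)\le2\sup_{\Theta_0}|\mathit{Score}-S|=O_P(n^{-1/2+\varepsilon}).\qquad\square$$
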